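\documentclass{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\xc}{\operatorname{xc}}
\newcommand{\sxc}{\operatorname{sxc}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\floor}[1]{\lfloor #1 \rfloor}
\newcommand{\ceil}[1]{\lceil #1 \rceil}

\title[Products of Unrelated Polytopes]{Semidefinite and Linear Extension Complexity of Products of Unrelated Polytopes}
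\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask whether the off-diagonal blocks of a linear matrix inequality help to describe a Cartesian product of polytopes that have nothing in common. They do. Up to polylogarithmic factors, every product of $k$ integral $n$-gons with polynomially bounded coordinates has semidefinite extension complexity at most $k+\sqrt{k}\,n^{1/4}$, although the factors may need $n^{1/4}$ each.

We also extend the counting bound of Averkov, Kaibel \& Weltge to products. For independent random polygons, the two results determine, up to polylogarithmic factors, all pairs $(\ell,m)$ such that the product has an extended formulation with $\ell$ linear matrix inequalities of size $m$. The linear extension complexities of the factors add up. In the semidefinite case, for $k\le\sqrt n$, it is their squares that add up.
\end{abstract}

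\maketitle

\section{Introduction}

Let $d,k,\ell,m,n\in\N$, and let $\cS^m_+$ be the cone of positive semidefinite matrices in the space $\cS^m$ of real symmetric $m\times m$ matrices. An \emph{extended formulation with $\ell$ linear matrix inequalities (LMIs) of size $m$} of a polytope $P\subseteq\R^d$ is a representation
\begin{equation}\label{eqForm}
P=\phi(Q),\qquad Q=\{x\in\R^\nu : M_1(x),\dots,M_\ell(x)\in\cS^m_+\},
\end{equation}
with affine maps $\phi:\R^\nu\to\R^d$ and $M_1,\dots,M_\ell:\R^\nu\to\cS^m$. The \emph{semidefinite extension complexity} $\sxc(P)$ is the least $m$ that is possible with $\ell=1$. The \emph{linear extension complexity} $\xc(P)$ is the least $\ell$ that is possible with $m=1$.

Averkov, Kaibel \& Weltge~\cite{AKW} proved that if all members of a well-separated family $\cP$ have a formulation~\eqref{eqForm}, then $(\ell m^2)^2$ cannot be much smaller than $\log|\cP|$. This bound involves the number $\ell m^2$ of matrix entries, rather than the total size $\ell m$. The difference matters for a product $P_1\times\dots\times P_k$. Its obvious formulation by a single LMI is block-diagonal, and thus uses only a $1/k$ fraction of the entries of a matrix of that size. Can the other entries be put to work, even if the factors are chosen independently at random? In other words, is it $\ell m$ or $\ell m^2$ that is additive over unrelated factors?

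We answer this question for integral polygons, one of the two families treated in~\cite{AKW}. Our main result is an upper bound that assumes no relation between the factors.

\begin{thm}\label{thmMain}
There is an absolute constant $C$ with the following property. Let $R\ge4$ be an integer and, for $i\in[k]$, let $P_i\subseteq[0,R]^2$ be an integral polygon with $n_i$ vertices. Then $P_1\times\dots\times P_k$ has an extended formulation with $\ell$ LMIs of size $m$ whenever
\[
\ell m\ge(\log R)^C\,k\qquad\text{and}\qquad \ell m^2\ge(\log R)^C\sum_{i=1}^k\sqrt{n_i}.
\]
In particular, if all $n_i$ are at most $n$, then
\[
\sxc(P_1\times\dots\times P_k)\le(\log R)^{C}\bigl(k+\sqrt k\,n^{1/4}\bigr).
\]
\end{thm}

Both conditions are needed. This follows from a version of~\cite[Thm.~1]{AKW} for products, which holds in every dimension.

\begin{thm}\label{thmCount}
There is an absolute constant $C$ with the following property. Let $\cP$ be a family of polytopes of dimension at least one in $\rho\ball^d$, with $2\le|\cP|<\infty$ and with pairwise Hausdorff distances at least $\Delta>0$. Put $\Lambda:=\log(4d\ell m\rho/\Delta)$. Then the number of tuples $(P_1,\dots,P_k)\in\cP^k$ whose product has an extended formulation with $\ell$ LMIs of size $m$ is at most
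\[
|\cP|^{k/2}\cdot2^{Cd^2\ell^2m^4\Lambda^2/k},
\]
and it is zero if $\ell m<k$.
\end{thm}

In Section~\ref{secApplications} we apply both theorems to $k\le\sqrt n$ independent random members of the family of $n$-gons from~\cite{AKW}. Up to polylogarithmic factors, we obtain
\[
\xc(P_1\times\dots\times P_k)\approx\sum_{i}\xc(P_i),\qquad
\sxc(P_1\times\dots\times P_k)^2\approx\sum_{i}\sxc(P_i)^2 .
\]
For $k=\sqrt n$, the semidefinite extension complexity per factor has thus dropped from $n^{1/4}$ to a power of $\log n$.

Let us compare this with earlier work. Counting bounds go back to Rothvoß~\cite{Rothvoss} and Fiorini, Rothvoß \& Tiwary~\cite{FRT}, and in the semidefinite case to Briët, Dadush \& Pokutta~\cite{BDP}. By~\cite[Cor.~9]{AKW}, there are integral $n$-gons in $[0,n^4]^2$ with $\xc=\Omega(\sqrt n)$ and ones with $\sxc=\Omega(n^{1/4})$. Shitov~\cite{Shitov} proved $\xc=O(n^{2/3})$ for all $n$-gons, and Kwan, Sauermann \& Zhao~\cite{KSZ} proved $\xc=O(\sqrt n)$ for those inscribed in a circle. For $k=1$, Theorem~\ref{thmMain} meets the bounds of~\cite{AKW} up to polylogarithmic factors. Our concern is the dependence on $k$. It cannot come from a bound for single polygons, since optimal formulations placed side by side may have size $\Omega(kn^{1/4})$.

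Grande, Padrol \& Sanyal~\cite{GPS} conjectured that $\xc$ is additive over products, and Tiwary, Weltge \& Zenklusen~\cite{TWZ} proved this when one of two factors is a pyramid. The conjecture was recently disproved by Shitov and, independently, by Liu, whose specially constructed pairs save a constant fraction of the inequalities; see~\cite{Liu}. That $\sxc$ is not exactly additive is already visible in the square, for which $\sxc=3$. We know of no earlier result showing that independent random factors allow a saving by an unbounded factor. Theorem~\ref{thmCount} shows that, for our random polygons, a polynomial saving requires large LMIs.

The idea behind Theorem~\ref{thmMain} is as follows. A constraint $Y-W^\top W\in\cS^s_+$ with $W\in\R^{N\times s}$ is an LMI of size $N+s$ containing a \emph{constant} block $\id_N$, and a constant block can be shared by many factors. We show that an integral $n$-gon can be described by such a constraint in which $s$ and $N/\sqrt n$ are polylogarithmic.

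Several ingredients are borrowed. Cutting $W$ into pieces, as in Lemma~\ref{lemShare}, is the device that gives the Euclidean ball in $\R^N$ a formulation of size $O(\sqrt N)$; on the complexity of the ball see~\cite{LiShu}. Matrices of the form ``distance minus a constant'' were studied by Hrubeš~\cite{Hrubes}. Arranging a set in a square table in order to separate it from its complement is due to Hrubeš \& Talebanfard~\cite{HT}. Distant parts of a polytope are identified with each other in~\cite{KSZ}, with related ideas in~\cite{Shitov}. We also use universal hashing~\cite{CW} and the shifting technique~\cite{HM}. The proof of Theorem~\ref{thmCount} in Section~\ref{secCount} combines the normalization of~\cite{AKW} and an encoding in the manner of~\cite{Rothvoss,BDP} with a bound on the ranks of dual solutions.

\subsubsection*{Notation}
We write $[n]:=\{1,\dots,n\}$ and $t_+:=\max\{t,0\}$, and $\log$ has base $2$. Norms are Euclidean (Frobenius for matrices), and $\ball^d$ is the unit ball of $\R^d$. The number $\ind{\cdot}$ is $1$ if the enclosed statement holds and $0$ otherwise. A matrix is a function $S:\mathcal A\times\Omega\to\R$ on finite sets, with rows $S(a,\cdot)$. The \emph{slack matrix} of a polygon has the entries $f(v)$, where $f\ge0$ runs through the edge inequalities and $v$ through the vertices. The \emph{nonnegative rank} of a matrix is the least number of nonnegative vectors whose conic hull contains all its rows. For a slack matrix it equals the linear extension complexity~\cite{Yannakakis}.

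\section{Quadratic factorizations}

A \emph{quadratic factorization} of $S:\mathcal A\times\Omega\to\R$ of \emph{width} $s$ and \emph{height} $N$ is a family of matrices $W_\omega\in\R^{N\times s}$, $\omega\in\Omega$, such that every row of $S$ is a finite sum of functions
\begin{equation}\label{eqSquare}
\omega\mapsto\|W_\omega\alpha+\gamma\|^2\qquad\text{with }\alpha\in\R^s,\ \gamma\in\R^N .
\end{equation}

\begin{lem}\label{lemShare}
For $i\in[k]$, let the slack matrix of the polygon $P_i$ have a quadratic factorization of width $s$ and height $N_i$. If $m\ge2s$, $\ell m\ge8sk$ and $\ell m^2\ge24s\sum_iN_i$, then $P_1\times\dots\times P_k$ has an extended formulation with $\ell$ LMIs of size $m$.
\end{lem}

\begin{proof}
Let $m':=\floor{m/2}\ge m/3$. Cut the matrices of the $i$-th factorization horizontally into $\ceil{N_i/m'}$ pieces of format $m'\times s$, adding zero rows if necessary. The total number of pieces is at most
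\[
k+\frac3m\sum_iN_i\le\frac{\ell m}{4s}\le\ell\,\floor{m/(2s)}.
\]
Distribute them into $\ell$ groups of at most $\floor{m/(2s)}$ pieces. For a vertex $v=(v_1,\dots,v_k)$ of the product and a group $g$, let $Z_g(v)\in\R^{m'\times m}$ consist of $\id_{m'}$, followed by the pieces of the group, taken at the respective $v_i$, and by zero columns.

Splitting the norm according to the pieces writes each function~\eqref{eqSquare} as a sum of terms $\|Z_g(v)u\|^2$ with $u\in\R^m$ independent of $v$. Hence, for every facet inequality $f\ge0$ of the product, there are $A_{f,g}\in\cS^m_+$ such that $f(v)=\sum_g\langle A_{f,g},Z_g(v)^\top Z_g(v)\rangle$ for all vertices $v$. As in~\cite{GPT}, consider the set of all $x$ for which there are $Y_1,\dots,Y_\ell\in\cS^m_+$ with $f(x)=\sum_g\langle A_{f,g},Y_g\rangle$ for all $f$. It is convex, contains all vertices and satisfies all facet inequalities, so it equals the product. Parametrizing the solutions of the linear equations gives the form~\eqref{eqForm}.
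\end{proof}

From now on until the proof of Theorem~\ref{thmMain}, fix $R\ge4$ and $n\le(R+1)^2$. We call a number \emph{small} if it is at most $(\log R)^{O(1)}$. A nonnegative matrix is \emph{cheap} if, for some small $s$, it has a quadratic factorization of width at most $s$ and height at most $s\sqrt n$, and its nonnegative rank is at most $s\sqrt n$. The implied constants in the conclusions below depend only on those in the hypotheses. We use the following rules.
\begin{enumerate}[(a)]
\item A nonnegative matrix with a small number of distinct rows is cheap. Indeed, let $W_\omega$ be the row vector of the square roots of their entries at $\omega$.
\item Sums of a small number of cheap matrices are cheap. So is a matrix whose rows can be divided into a small number of cheap submatrices. Indeed, pad the matrices $W_\omega$ to a common height and place them side by side.
\item Taking nonnegative combinations of rows, and deleting or repeating columns, preserves cheapness.
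\end{enumerate}

Let $\Sigma$ be a finite alphabet and $\beta\in\N$. A set $X\subseteq\Sigma^r$ is \emph{$\beta$-thin} if, for all $0\le i\le j\le r$, every string of length $i$ extends to at most $\beta2^{j-i}$ prefixes of length $j$ of members of $X$. For $a,p\in\Sigma^r$ we put
\[
D(a,p):=\sum_{i=1}^r2^{r-i}\,\ind{a_i\ne p_i}.
\]
In the rest of this section, $\beta$, $r$ and $|\Sigma|$ are small, so $D$ is cheap. The next lemma shows that a multiple of $D$ absorbs every bounded perturbation that vanishes where $D$ does.

\begin{lem}\label{lemAbsorb}
Let $X\subseteq\Sigma^r$ be $\beta$-thin, with $|X|/\sqrt n$ small. Let $p:\Omega\to\Sigma^r$, and let $g:X\times\Omega\to[-1,1]$ satisfy $g(a,\omega)=0$ whenever $a=p(\omega)$. Then the matrix $g(a,\omega)+5\beta D(a,p(\omega))$ is cheap.
\end{lem}

\begin{proof}
Take orthonormal vectors $e_a$ ($a\in X$) and $e'_0,\dots,e'_r$. Fix $\omega$, write $p=p(\omega)$, and put $e_p:=e'_0$ if $p\notin X$. Let $X_i$ be the set of all $a\in X$ that first differ from $p$ in position $i$, so that $|X_i|\le\beta2^{r-i+1}$. Define
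\[
w_i:=\xi_ie'_i+\sum_{a\in X_i}\frac{g(a,\omega)-2}{2}\,e_a .
\]
The sum over $X_i$ has squared norm at most $\frac94|X_i|$, so $\xi_i$ can be chosen such that $\|w_i\|^2=5\beta2^{r-i}$. The vectors $e_p,w_1,\dots,w_r$ are pairwise orthogonal. Hence, for $a\in X\setminus\{p\}$,
\[
\Bigl\|e_a-e_p+\sum_{i=1}^r\ind{a_i\ne p_i}\,w_i\Bigr\|^2=2+\bigl(g(a,\omega)-2\bigr)+5\beta D(a,p).
\]
This is the required entry. For $a=p$, both the norm and the entry vanish. Thus the columns $e_p$ and $\ind{\sigma\ne p_i}w_i$, for $\sigma\in\Sigma$ and $i\in[r]$, form a quadratic factorization of width $1+r|\Sigma|$ and height $|X|+r+1$. The nonnegative rank is at most $|X|$.
\end{proof}

Lemma~\ref{lemAbsorb} allows about $\sqrt n$ rows. For perturbations of a special form, we can allow about $n$ rows.

\begin{lem}\label{lemSeparate}
Let $X\subseteq\Sigma^r$ be $\beta$-thin with $|X|\le2n$, let $X'\subseteq X$, and let $\Gamma\ge10\beta^2+120\beta r$. Then the matrix $\Gamma D(a,p)-\ind{p\notin X'}$ on $X'\times X$ is cheap.
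\end{lem}

\begin{proof}
We may assume $r\ge1$. For $X''\subseteq X'$, the difference $\ind{p\notin X''}-\ind{p\notin X'}$ is nonnegative and independent of $a$. We may therefore divide $X'$ into a small number of parts and prove the assertion with each part in place of $X'$.

For $a\in X'$, consider the shortest prefix of $a$ that is shared by at most $\sqrt n$ members of $X$. We may assume that its length $r_0$ is the same for all $a\in X'$. For every $a\in X$, let $x(a)$ be its prefix of length $r_0$. By minimality, $|x(X')|\le2|\Sigma|\sqrt n$.

Next we define a second coordinate. Put $\theta:=6\beta r$ and $h:=\ceil{\log\sqrt n}$. Let $Y:=Y_1\times\dots\times Y_r$, where $Y_r=\Z/\theta\Z$, where $Y_j=\Z/2\Z$ for $r-h\le j<r$, and where the other groups $Y_j$ are trivial. Then $Y$ is $\theta$-thin and $|Y|\le2\theta\sqrt n$. Choose independent uniformly random maps $\psi_{ij}:\Sigma\to Y_j$ and define $y:X\to Y$ by $y(a)_j:=\sum_{i\le j}\psi_{ij}(a_i)$.

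If $a$ and $a'$ first differ in position $i$, then $y(a)=y(a')$ has probability $\theta^{-1}2^{-\min\{r-i,h\}}$. So, for $a\in X'$, the expected number of $a'\in X\setminus\{a\}$ with $x(a')=x(a)$ and $y(a')=y(a)$ is at most $(2\beta r+1)/\theta\le\frac12$. Some choice of the maps thus leaves at least half of the members of $X'$ without such an $a'$. Repeating this divides $X'$ into $O(\log 2n)$ parts. We may therefore assume that no member of $X'$ shares both coordinates with another member of $X$.

The matrix $2D(a,p)-D(y(a),y(p))$ is cheap. To see this, fix $j$ and let $\pi_i(a)$ be the sum of the first $i$ terms of $y(a)_j$. The matrix
\[
\ind{\pi_{i-1}(a)\ne\pi_{i-1}(p)}+\ind{a_i\ne p_i}-\ind{\pi_i(a)\ne\pi_i(p)}
\]
is nonnegative and has at most $\theta|\Sigma|$ distinct rows. Summation shows that $\sum_{i\le j}\ind{a_i\ne p_i}-\ind{y(a)_j\ne y(p)_j}$ is cheap. Now sum over $j$ with weights $2^{r-j}$ and add $\sum_i\ind{a_i\ne p_i}$.

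For $x\in\Sigma^{r_0}$, let $T_x\in\{0,1\}^Y$ be the incidence vector of $\{y(a):a\in X',\ x(a)=x\}$. It has at most $\beta2^{r-r_0}$ nonzero entries. Let $(x,y)$ and $(x',y')$ be the coordinates of $a\in X'$ and $p\in X$. Then $T_x(y)-T_{x'}(y')=\ind{p\notin X'}$. With the unit vectors $e_y$ of $\R^Y$, expansion gives
\begin{equation}\label{eqTable}
\bigl\|(T_x-e_y)-(T_{x'}-e_{y'})\bigr\|^2=-2\cdot\ind{p\notin X'}+g_1(x,p)+g_2(y,p),
\end{equation}
where
\begin{align*}
g_1(x,p)&:=\|T_x-T_{x'}\|^2+2\bigl(T_x(y')-T_{x'}(y')\bigr),\\
g_2(y,p)&:=\|e_y-e_{y'}\|^2+2\bigl(T_{x'}(y)-T_{x'}(y')\bigr).
\end{align*}
The left side of~\eqref{eqTable} has a quadratic factorization of width $1$ and height $|Y|$. It is also a sum of $|Y|$ nonnegative matrices with at most three distinct rows each. So it is cheap.

We have $|g_1|\le4\beta2^{r-r_0}$ and $|g_2|\le4$, and these functions vanish for $x=x'$ and for $y=y'$, respectively. By Lemma~\ref{lemAbsorb}, applied to $x(X')$ and to $Y$, the matrices
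\[
20\beta^22^{r-r_0}D(x,x')-g_1(x,p)\qquad\text{and}\qquad20\theta D(y,y')-g_2(y,p)
\]
are cheap. Add them to~\eqref{eqTable}, together with the cheap matrices
\[
20\beta^2\bigl(D(a,p)-2^{r-r_0}D(x,x')\bigr)\qquad\text{and}\qquad 20\theta\bigl(2D(a,p)-D(y,y')\bigr).
\]
The result is $(20\beta^2+40\theta)D(a,p)-2\cdot\ind{p\notin X'}$. Dividing by $2$ and adding a nonnegative multiple of $D$ gives the assertion.
\end{proof}

\begin{lem}\label{lemLocal}
Let $X$ and $\Gamma$ be as in Lemma~\ref{lemSeparate}, and let $p:\Omega\to X$. Let $F_a,U_\omega\in[-1,1]^5$, for $a\in X$ and $\omega\in\Omega$, satisfy $\langle F_{p(\omega)},U_\omega\rangle\ge0$ for all $\omega$. Assume that each $F_a$ is rational with a common denominator $d_a\le2^b$, where $b\in\N$ is small. Then the matrix $\langle F_a,U_\omega\rangle+40\Gamma D(a,p(\omega))$ is cheap.
\end{lem}

\begin{proof}
Let $F'_a:=d_a2^{-\ceil{\log d_a}}F_a$, and note that the scalar factor lies in $(\frac12,1]$. Each coordinate of $F'_a$ has a binary expansion $\sum_{i=0}^b2^{-i}(T_i^+(a)-T_i^-(a))$ with $T^\pm_i:X\to\{0,1\}$. Write $p=p(\omega)$. Then $\langle F'_a,U_\omega\rangle$ is the sum of the nonnegative function $\langle F'_p,U_\omega\rangle$ of $\omega$ and of $10(b+1)$ terms
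\[
\gamma\,\bigl(T(a)-T(p)\bigr)\,u(\omega),\qquad T:X\to\{0,1\},\quad|u(\omega)|\le1,
\]
whose coefficients $\gamma>0$ add up to at most $20$.

Let $X'$ be one of the sets $T^{-1}(0)$ and $T^{-1}(1)$. For $a\in X'$, the expression $(T(a)-T(p))u(\omega)+\ind{p\notin X'}$ is nonnegative and independent of $a$. By Lemma~\ref{lemSeparate}, the matrix $(T(a)-T(p))u(\omega)+\Gamma D(a,p)$ is therefore cheap. Hence so is $\langle F'_a,U_\omega\rangle+20\Gamma D(a,p)$. Undo the scaling of the rows and add to each row a suitable nonnegative multiple of $D$.
\end{proof}

\section{Proof of the main theorem}

Let $P\subseteq[0,R]^2$ be an integral polygon with vertex set $V$, where $|V|=n$. We show that its slack matrix is cheap. By the eight symmetries of the square, it suffices to treat the edges with an outer normal $(t,1)$, where $t\in[0,1]$. For $t\in\R$ and $v\in V$, put
\[
\varphi(t):=\max_{v\in V}\,(tv_1+v_2),\qquad S(t,v):=\varphi(t)-tv_1-v_2\ge0 .
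\]
The rows in question are $S(t,\cdot)$ for $t\in\mathcal T$, where $\mathcal T$ is the set of breakpoints of $\varphi$ in $[0,1]$. These are fractions with denominators at most $R$. The measure $\mu:=\varphi''$ has positive integer masses at the breakpoints and total mass at most $R$.

For a closed dyadic interval $I\subseteq[0,1]$, let $3I$ be the concentric open interval of length $3|I|$, and put $w(I):=|I|\,\mu(3I)$. Let $J$ be minimal with $4^J>R^3$. For $0\le j\le J$, put $\eta_j:=6R\cdot4^{-j}$, and call the maximal dyadic intervals with $w(I)\le\eta_j/6$ the \emph{$j$-cells}. They subdivide $[0,1]$ and have length at least $4^{-j}$, and each subdivision refines the previous one. The only $0$-cell is $[0,1]$. A $J$-cell containing a breakpoint is shorter than $R^{-2}$, so it contains no other breakpoint. We obtain the $(J+1)$-cells by cutting the $J$-cells at the breakpoints, and we put $\eta_{J+1}:=0$.

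The endpoints of the $j$-cells are the \emph{$j$-nodes}. Cells and nodes are numbered from left to right, so that cell $i$ lies between the nodes $i$ and $i+1$. The \emph{$j$-cell of $t$} is the last one containing $t$, and $i_j(t)$ denotes its number. Let $\Pi_j$ be piecewise linear interpolation in the variable $t$ at the $j$-nodes. For $v\in V$, fix a minimizer $u_v$ of $S(\cdot,v)$ on $[0,1]$.

\begin{lem}\label{lemCells}
There is an integer $\kappa=O(\log R)$ such that the following hold.
\begin{enumerate}[(i)]
\item For $0\le j\le j+h\le J+1$, a $j$-cell contains at most $14\cdot2^h$ of the $(j+h)$-cells.
\item The number of every $j$-node $z$ with $S(z,v)<\eta_j$ differs from $i_j(u_v)$ by at most $\kappa$.
\item The functions $S_j:=\Pi_j\bigl((S-\eta_j)_+\bigr)$ satisfy $0=S_0\le S_1\le\dots\le S_{J+1}=S$ on $[0,1]\times V$.
\end{enumerate}
\end{lem}

\begin{proof}
Note that, among the dyadic intervals $I$ of a given length, at most three have a given point in $3I$.

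(i) Let $I$ be a $j$-cell and $j+h\le J$. For $i\ge1$, consider the $(j+h)$-cells of length $2^{-i}|I|$ in $I$. Their dyadic parents $I^*$ satisfy $w(I^*)>4^{-h}\eta_j/6$, while $\sum w(I^*)\le6\cdot2^{-i}w(I)\le2^{-i}\eta_j$. So there are at most $12\cdot4^h2^{-i}$ such cells, and trivially at most $2^i$. The total is at most
\[
\sum_{i=0}^h2^i+\sum_{i>h}12\cdot4^h2^{-i}\le14\cdot2^h.
\]
Passing from level $J$ to level $J+1$ at most doubles the count.

(ii) The set $K:=\{t\in[0,1]:S(t,v)<\eta_j\}$ is empty or an interval containing $u_v$. It suffices to show that, for $j\le J$, it contains $O(1)$ of the $j$-cells of each of the at most $2J+1$ possible lengths $\lambda$. All but eight of these cells have distance at least $4\lambda$ from the ends of $K$. For their parents $I^*$, we have $\mu(3I^*)>\eta_j/(12\lambda)$, and $3I^*$ lies in the set $K'$ of points of $K$ at distance more than $\lambda$ from its ends. By convexity, the slopes of $S(\cdot,v)$ on $K'$ have absolute value at most $\eta_j/\lambda$, so $\mu(K')\le2\eta_j/\lambda$. Hence there are at most $72$ such parents.

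(iii) We have $S_0=0$ because $S\le2R$ on $[0,1]$. We have $S_{J+1}=S$ because $\varphi$ is affine on every $(J+1)$-cell. Fix $v$, omit it from the notation, and let $I$ be a $j$-cell with $j\le J$. On $I$,
\begin{equation}\label{eqChord}
0\le\Pi_jS-S=\Pi_j\varphi-\varphi\le w(I)\le\eta_j/6 .
\end{equation}
Since $S\ge0$ on all of $\R$, any $t,t'\in I$ satisfy
\[
S(t')\le S(t')+S(2t-t')\le2S(t)+w(I).
\]
If $S\le\eta_j$ at both ends of $I$, then $S_j=0$ on $I$. Otherwise, the last inequality gives $S\ge\frac5{12}\eta_j$ on $I$. Then $(S-\eta_j)_+\le S-\frac5{12}\eta_j$ on $I$, and~\eqref{eqChord} yields $S_j\le S-\frac14\eta_j$. In both cases $S_j\le(S-\eta_{j+1})_+$. The latter function is convex and hence bounded above by its interpolant $S_{j+1}$.
\end{proof}

\begin{lem}\label{lemPolygon}
The matrix $S$ on $\mathcal T\times V$ is cheap.
\end{lem}

\begin{proof}
Put $H_j:=\Pi_j\bigl((\eta_j-S)_+\bigr)$ and $b_j:=\eta_j-(\Pi_j\varphi-\varphi)$. Then $S_j=S-b_j+H_j$, and $b_j$ does not depend on $v$. For $0\le j\le J$, Lemma~\ref{lemCells}(iii) and~\eqref{eqChord} give
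\begin{equation}\label{eqLayers}
G_j:=b_j-b_{j+1}+H_{j+1}-H_j\ge0,\qquad\tfrac12\eta_j\le b_j-b_{j+1}\le\eta_j .
\end{equation}
The layers $G_j$ add up to $S$. We will replace them by matrices of small rank with the same sum. These may have negative entries, but only where coarser layers have slack to spare.

\emph{Parameters and digits.} Let
\[
B:=(2\kappa+2)(J+1)+1,\qquad\beta:=14B,\qquad\Gamma:=10\beta^2+120\beta J .
\]
Let $c$ be minimal with $4^c\ge160\Gamma$, and put $q:=32B\cdot2^c$. All these numbers are small.

By the choice of $B$, for every $t\in\mathcal T$ there is a shift $\sigma\in[B]$ such that
\begin{equation}\label{eqPadded}
(i_j(t)+\sigma)\bmod B\ \in\ [\kappa+1,\,B-\kappa-2]\qquad\text{for all }0\le j\le J .
\end{equation}
We may thus fix $\sigma$ and consider only the rows $t\in\mathcal T$ that satisfy~\eqref{eqPadded}. For arbitrary $t\in[0,1]$, define
\[
d_j(t):=\floor{(i_j(t)+\sigma)/B}\bmod32,\qquad\delta_j(t,v):=\ind{d_j(t)\ne d_j(u_v)}.
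\]
Each $\delta_j$ is cheap. We claim that
\begin{equation}\label{eqClose}
d_i(t)=d_i(t')\text{ for all }i\in[j]\quad\Longrightarrow\quad|i_j(t)-i_j(t')|<B .
\end{equation}
This is clear for $j=0$. If it holds for $j-1$, then Lemma~\ref{lemCells}(i) gives $|i_j(t)-i_j(t')|<28B$. So the integers $\floor{(i_j(t)+\sigma)/B}$ and $\floor{(i_j(t')+\sigma)/B}$ differ by at most $28$. They are congruent modulo $32$, hence equal, and~\eqref{eqClose} follows.

The string $(d_1(t),\dots,d_j(t))$ is determined by the $j$-cell of $t$. By~\eqref{eqClose} and Lemma~\ref{lemCells}(i), every set of such strings of a common length is therefore $\beta$-thin.

\emph{Periodic layers.} For a $j$-node $z$, let $\widetilde H_j(z,v)$ be the sum of $H_j(z',v)$ over all $j$-nodes $z'$ whose numbers are congruent to that of $z$ modulo $q$. Interpolate linearly between the $j$-nodes. By Lemma~\ref{lemCells}(ii), at most one summand is nonzero, so $0\le\widetilde H_j\le\eta_j$. Define $\widetilde G_j$ as in~\eqref{eqLayers}, with $\widetilde H$ in place of $H$. Since $\widetilde H_0=H_0$ and $\widetilde H_{J+1}=H_{J+1}=0$, we still have
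\begin{equation}\label{eqSum}
S=\sum_{j=0}^J\widetilde G_j .
\end{equation}

\emph{One layer.} Fix $j\le J$, and put $r:=(j-c)_+$ and $a(t):=(d_1(t),\dots,d_r(t))$. We show that
\begin{equation}\label{eqOneLayer}
\widetilde G_j-\frac{\eta_j}2\,\delta_j+40\Gamma\eta_j\sum_{i=1}^{r}2^{r-i}\delta_i\quad\text{is cheap.}
\end{equation}
Consider the pairs $(t,z)$ in which $t$ is one of our rows and $z$ is an endpoint of the $(j+1)$-cell of $t$, and put
\[
A(t,z;v):=\widetilde G_j(z,v)/\eta_j-\tfrac12\delta_j(t,v).
\]
As $\widetilde G_j(\cdot,v)$ is affine on that cell, it suffices to show that $A(t,z;v)+40\Gamma D(a(t),a(u_v))$ is cheap.

Let $z^-,z^+$ be the endpoints of the $j$-cell of $t$, and write $z=\tau z^-+(1-\tau)z^+$. Then $A=\langle F,U\rangle$, where
\begin{align*}
F&:=\bigl((b_j(z)-b_{j+1}(z))/\eta_j,\ 1,\ -\tau,\ \tau-1,\ -\tfrac12\bigr),\\
U&:=\bigl(1,\ \widetilde H_{j+1}(z,v)/\eta_j,\ \widetilde H_j(z^-,v)/\eta_j,\ \widetilde H_j(z^+,v)/\eta_j,\ \delta_j(t,v)\bigr).
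\end{align*}
Both vectors lie in $[-1,1]^5$, and $F$ is rational with a denominator of size $R^{O(1)}$. Divide the pairs into $q^2$ classes according to the residues modulo $q$ of $i_j(t)$ and of the number of the $(j+1)$-node $z$. We treat one class at a time. Since $32B$ divides $q$, within a class $U$ depends only on $v$.

By~\eqref{eqClose} and Lemma~\ref{lemCells}(i), all $t,t'\in[0,1]$ with $a(t)=a(t')$ satisfy
\begin{equation}\label{eqWindow}
|i_j(t)-i_j(t')|,\ |i_{j+1}(t)-i_{j+1}(t')|\ <\ 28B\cdot2^c\ <\ q-\kappa-2 .
\end{equation}
Thus, within a class, $a(t)$ determines $z$ and $z^\pm$, and hence $F$.

Next we check that $A(t,z;v)\ge0$ whenever $a(t)=a(u_v)$. Suppose first that $\delta_j(t,v)=0$. By~\eqref{eqWindow} and Lemma~\ref{lemCells}(ii), no other node contributes to the sums defining $\widetilde H_{j+1}(z,v)$ and $\widetilde H_j(z^\pm,v)$. Hence $\widetilde G_j(z,v)=G_j(z,v)\ge0$. Suppose now that $\delta_j(t,v)=1$. By~\eqref{eqPadded}, the difference $i_j(u_v)-i_j(t)$ is not congruent modulo $q$ to any integer of absolute value at most $\kappa+1$. Lemma~\ref{lemCells}(ii) gives $\widetilde H_j(z^\pm,v)=0$, so $\widetilde G_j(z,v)\ge\eta_j/2$ by~\eqref{eqLayers}.

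Let $X$ be the set of all strings $a(t)$ with $t\in\mathcal T$ and $a(u_v)$ with $v\in V$. It is $\beta$-thin and has at most $2n$ members. Put $F_a:=0$ for the strings $a\in X$ that belong to no pair of the class, and let $p(v):=a(u_v)$. Now Lemma~\ref{lemLocal} applies, and~\eqref{eqOneLayer} follows.

\emph{All layers.} Sum~\eqref{eqOneLayer} over $j$. By~\eqref{eqSum}, we find that $S-\sum_i\gamma_i\delta_i$ is cheap, where
\[
\gamma_i\ \ge\ \frac{\eta_i}2-40\Gamma\sum_{j= i+c}^J\eta_j2^{j-c-i}\ \ge\ \eta_i\Bigl(\frac12-80\Gamma\cdot4^{-c}\Bigr)\ \ge\ 0 .
\]
Adding the cheap matrices $\gamma_i\delta_i$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmMain}]
By Lemma~\ref{lemPolygon}, there is an integer $s=(\log R)^{O(1)}$, with an absolute implied constant, such that the slack matrix of each $P_i$ has a quadratic factorization of width $s$ and height at most $s\sqrt{n_i}$, and $\xc(P_i)\le s\sqrt{n_i}$. Choose $C$ such that $(\log R)^C\ge24s^3$. If $m\ge2s$, then Lemma~\ref{lemShare} applies. Otherwise $\ell\ge\ell m^2/(4s^2)\ge\sum_i\xc(P_i)$, and linear inequalities suffice. The bound on $\sxc$ is the case $\ell=1$.
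\end{proof}

\section{Applications}\label{secApplications}

For $n\ge3$, let $\cP_n$ be the family of the polygons $\conv\{(t,t^2):t\in I\}$ with $I\subseteq[n^2]$ and $|I|=n$. It has at least $n^n$ members. They lie in $2n^4\ball^2$ and have pairwise Hausdorff distances at least $1/(3n^2)$; see the proof of~\cite[Cor.~9]{AKW}. We write $\approx$ for equality up to a factor $(\log n)^{O(1)}$.

\begin{cor}\label{corRandom}
There is an absolute constant $c>0$ with the following property. Let $k\le n$, let $P_1,\dots,P_k$ be independent and uniformly distributed in $\cP_n$, and put $P:=P_1\times\dots\times P_k$. With probability tending to $1$ as $n\to\infty$, every extended formulation of $P$ with $\ell$ LMIs of size $m$ satisfies
\begin{equation}\label{eqNecessary}
\ell m\ge k\qquad\text{and}\qquad\ell m^2\ge ck\sqrt{n/\log n},
\end{equation}
and we have
\begin{align*}
\xc(P_i)&\approx n^{1/2}, & \xc(P)&\approx k\,n^{1/2},\\
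\sxc(P_i)&\approx n^{1/4}, & \sxc(P)&\approx k+\sqrt k\,n^{1/4}.
\end{align*}
Conversely, the conditions~\eqref{eqNecessary} become sufficient when their right sides are multiplied by $(\log n)^{O(1)}$.
\end{cor}

\begin{proof}
Sufficiency and all upper bounds follow from Theorem~\ref{thmMain} with $R=n^4$. The inequality $\ell m\ge k$ is part of Theorem~\ref{thmCount}. For $c\le1$, at most $n^4$ pairs $(\ell,m)$ violate the second inequality, and each of them has $\Lambda=O(\log n)$. If $c$ is small enough, the exponent of $2$ in Theorem~\ref{thmCount} is then at most $\frac14kn\log n$. So the probability that $P$ has a formulation for one of these pairs is at most $n^4\cdot n^{-kn/4}$. Applying this to $P$ and to each $P_i$ gives the lower bounds.
\end{proof}

For $k=\sqrt n$, one LMI of size nearly linear in the dimension suffices, and every restriction of the block size has a proportional cost.

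\begin{cor}
For every sufficiently large $k$, there is an integral polytope of dimension $2k$ with the following property. For every $m\in[k]$, the least total size $\ell m$ of an extended formulation with LMIs of size $m$ equals $k^2/m$ up to a factor $(\log k)^{O(1)}$.
\end{cor}

\begin{proof}
Apply Corollary~\ref{corRandom} with $n=k^2$.
\end{proof}

\begin{rem}
We have not tried to optimize the logarithmic factors. Integrality is used to bound the number of layers and the denominators in Lemma~\ref{lemLocal}, so polygons with arbitrary real coordinates are not covered. Theorem~\ref{thmCount} also applies to $0/1$-polytopes, with $\rho=\sqrt d$ and $\Delta=1/\sqrt d$. We do not know whether the resulting semidefinite bound is tight for their products.
\end{rem}

\section{Counting products of polytopes}\label{secCount}

We recall the normalization from~\cite[Thm.~5 and Lem.~6]{AKW}. Suppose that a polytope of positive dimension has an extended formulation with $\ell$ LMIs of size $m$. Then it has such a formulation~\eqref{eqForm} in which the block-diagonal matrix $M(x)$ with blocks $M_1(x),\dots,M_\ell(x)$ satisfies $M(0)=\id$ and has operator norm at most $\ell m^2+1$ for all $x\in Q$.

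\begin{proof}[Proof of Theorem~\ref{thmCount}]
By scaling, let $\rho=1$. Then $\Delta\le2$ and $\Lambda\ge1$, and each of $d,\ell,m,1/\Delta$ is at most $2^\Lambda$. Consider a normalized formulation $P_1\times\dots\times P_k=\phi(Q)$, where $\phi=(\phi_1,\dots,\phi_k)$.

\emph{Dual solutions of low rank.} For $Q^*\subseteq Q$, let $\cL(Q^*)\subseteq\R^{\ell m}$ be the sum of the column spaces of the matrices $M(x)$ with $x\in Q^*$. Put $Q_0:=Q$. For $j=1,\dots,k$, let $Q_j$ be one of the sets
\[
Q_{j,v}:=\{x\in Q_{j-1}:\phi_j(x)=v\},\qquad v\text{ a vertex of }P_j,
\]
for which $\dim\cL(Q_{j,v})$ is minimal. Since $\phi(Q)$ is a product, we have $\phi_j(Q_{j-1})=P_j$. The numbers $s_j:=\dim\cL(Q_{j-1})-\dim\cL(Q_j)$ add up to at most $\ell m$.

Let $\mathcal F_j$ be the set of affine functions on $\R^d$ whose gradient has norm one and whose minimum on $P_j$ is zero. Let $f\in\mathcal F_j$. As $M(0)=\id$, semidefinite programming duality gives a positive semidefinite block-diagonal matrix $A$ with $f(\phi_j(x))=\langle A,M(x)\rangle$ for all $x$. Its trace is $f(\phi_j(0))\le2$. Let $E$ be the orthogonal projection onto $\cL(Q_{j-1})$, which is block-diagonal, and put $A_{j,f}:=EAE$. This matrix has trace at most $2$, and
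\begin{equation}\label{eqDual}
f(\phi_j(x))=\langle A_{j,f},M(x)\rangle\qquad\text{for all }x\in Q_{j-1}.
\end{equation}
The function $f$ vanishes at some vertex $v$ of $P_j$. Hence the kernel of $A_{j,f}$ contains $\cL(Q_{j,v})$ as well as $\cL(Q_{j-1})^\perp$, and so $A_{j,f}$ has rank at most $s_j$.

Some $f\in\mathcal F_j$ is not identically zero on $P_j$, so $s_j\ge1$. This proves $k\le\ell m$. Moreover, the set $G:=\{j:s_j\le2\ell m/k\}$ has at least $k/2$ elements.

\emph{Selection.} Regard $f\in\mathcal F_j$ as an affine function on $\R^{kd}$ that depends on the $j$-th factor only. Let $z_{j,f}\in\R^N$ consist of the blocks of $A_{j,f}$, the gradient of $f$ and the constant term of $f$. Here $N:=\ell m^2+kd+1\le3d\ell m^2$, and $\|z_{j,f}\|\le3$. For $x\in Q$, put $y(x):=(M(x),-\phi(x),-1)\in\R^N$. Then $\|y(x)\|\le2^{O(\Lambda)}$, and~\eqref{eqDual} gives
\begin{equation}\label{eqOrth}
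\langle z_{i,f},y(x)\rangle=0\qquad\text{for }i\le j,\ f\in\mathcal F_i,\ x\in Q_{j-1}.
\end{equation}

Let $\varepsilon:=2^{-C_0\Lambda}$, where $C_0$ is a large absolute constant. We use a standard determinant argument. Start with $H:=\varepsilon^2\id_N$ and go through $j\in G$ in increasing order. In round $j$, as long as some $z=z_{j,f}$ satisfies $z^\top H^{-1}z>1$, select it and add $zz^\top$ to $H$. Each selection at least doubles $\det H$. After $t$ selections, comparison with the trace gives
\[
2^t\varepsilon^{2N}\le\det H\le(\varepsilon^2+9t/N)^N .
\]
So the total number of selections is $t=O(C_0N\Lambda)$.

Let the columns of $Z$ be the vectors selected in the rounds up to $j$. At the end of round $j$ we have $H=ZZ^\top+\varepsilon^2\id_N$. Thus every $z=z_{j,f}$ can be written as
\begin{equation}\label{eqSpan}
z=Z\lambda+\varepsilon u\qquad\text{with}\quad\|\lambda\|^2+\|u\|^2=z^\top H^{-1}z\le1,
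\end{equation}
namely with $\lambda:=Z^\top H^{-1}z$ and $u:=\varepsilon H^{-1}z$.

\emph{Encoding.} The code of the tuple consists of $G$ and, for each selected vector, of its round and an approximation within distance $\varepsilon/2$. For $j\in G$, the matrix $A_{j,f}$ is a sum of at most $2\ell m/k$ matrices $ww^\top$, where $\|w\|^2\le2$ and $w$ is supported in one block. We record these blocks, the $m$ entries of each $w$, and the $d+1$ coefficients of $f$, using $O(\Lambda)$ bits per number. In view of $k\le\ell m$, this takes $O(d\ell m^2\Lambda/k)$ bits per selected vector, and $O(d^2\ell^2m^4\Lambda^2/k)$ bits for the whole code.

It remains to show that the code determines $P_j$ for every $j\in G$, since the other factors can be chosen in at most $|\cP|^{k/2}$ ways. Consider a second tuple with the same code, and mark its data by primes. Let $j\in G$ and $v\in P'_j$. Choose $x\in Q'_{j-1}$ with $\phi'_j(x)=v$, and write $y':=y'(x)$. Corresponding selected vectors of the two tuples are within distance $\varepsilon$ of each other. By~\eqref{eqOrth} for the second tuple, all entries of $Z^\top y'$ therefore have absolute value at most $\varepsilon\|y'\|$. For every $f\in\mathcal F_j$, equation~\eqref{eqSpan} now yields
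\[
-f(v)\le\langle A_{j,f},M'(x)\rangle-f(v)=\langle z_{j,f},y'\rangle\le(\sqrt t+1)\,\varepsilon\,\|y'\|\le\Delta/2,
\]
provided that $C_0$ is large enough. Hence $v$ is within distance $\Delta/2$ of $P_j$. By symmetry, the Hausdorff distance of $P_j$ and $P'_j$ is at most $\Delta/2$, and so $P_j=P'_j$.
\end{proof}

\end{document}
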